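# Optimal Garbage Collection in Large-Scale Solid-State Drives under Independent Writes: Lower Bound, Design Space and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Garbage collection (GC) in a solid-state drive (SSD) causes extra writes, and its erasures wear out the flash. For skewed workloads, existing analyses fix a rule for placing hot and cold pages and optimize within that rule. This paper determines the asymptotic optimum over *all* online placement and GC policies when host writes are drawn independently from an arbitrary distribution $p$. For every drive with $N$ blocks of $k$ pages, we prove that the write amplification is at least the value $A^*$ of an explicit linear program. The key is a new inequality: mixing pages of different temperatures in a block never pays, even if the time of cleaning depends on which pages have been invalidated. We then give a *separated greedy algorithm (SGA)* that, given $p$, is within a factor $1+\varepsilon$ of $A^*$ whenever $N\ge C\varepsilon^{-6}\ln k$, where $C$ depends only on the utilization. Its long-run wear-leveling index is at least $1-\varepsilon$. If blocks also endure at least $C\varepsilon^{-4}\ln N$ erasures, its expected lifetime is optimal up to a factor $1-O(\varepsilon)$. In this regime, a single policy is thus asymptotically optimal for both performance and durability.

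## 1. Introduction

An SSD writes in pages but erases in blocks. An update goes to a clean page and leaves an invalid page behind, so the flash translation layer (FTL) must regularly copy the valid pages out of a block and erase it. The number of pages copied per erasure is the *cleaning cost*. Each block survives only a limited number of erasures, so the FTL must also spread the erasures evenly, which is called *wear-leveling*.

Li, Lee and Lui [7] asked for the optimal design space of GC algorithms with respect to these two goals, under general workloads. They derived an optimal tradeoff curve and proposed the randomized greedy algorithm (RGA), which cleans the emptiest of $d$ random blocks. Their optimization holds the distribution of block states fixed and varies the choice of victim. In a running drive, that distribution depends on earlier victims and on which pages were stored together. Their curve therefore leaves open what the best FTL can achieve.

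For uniform writes, greedy victim selection is optimal [16] and its cost is known [2]. For skewed writes, it has been standard since the log-structured file system [10] to separate pages by temperature and give the hot ones more spare space per page. The best division of space *among separated groups* has been studied extensively [3, 4, 9, 11]. We know of no proof that such designs are optimal. An FTL could instead mix temperatures deliberately, keep many blocks partly filled, and time each cleaning by the identities of the surviving pages.

We show that none of this helps when writes are independent. Our contributions are as follows.

- We prove a lower bound $A^*$ on the write amplification of every online FTL. It holds for every block size, drive size and write distribution (Theorem 1).
- We show that separation by temperature, with greedy GC inside each group, attains $A^*$ on large drives. With a random remapping layer it also attains asymptotically optimal wear-leveling and, for large endurance, asymptotically optimal lifetime (Theorem 2).
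- We describe the optimum (Theorem 3). With $U$ logical pages and $S$ spare pages, it lies between $Z/(2S+U/k)$ and $1+Z/(2S)$, where $\ln Z$ is the Rényi entropy of order $1/2$ of the write distribution.

§2 gives the model, and §3 characterizes the design space. §4 presents SGA, and §5 works out an example. §6 discusses related work, and §7 concludes. The remaining proofs are in the Appendix.

## 2. System Model

### 2.1 Drive and Workload

The drive has $N$ blocks of $k\ge2$ pages. It stores $U=\alpha Nk$ logical pages, where $0<\alpha<1$ is the utilization. Let $S=Nk-U$. A physical page is clean, valid or invalid, and each logical page has one valid copy.

Host writes arrive as a Poisson process of rate one. Each addresses logical page $j$ with probability $p_j\ge0$, independently of the others. We call $p_j$ the *temperature* of page $j$.

A host write invalidates the old copy, and the FTL must program the new version into a clean page. At any time, the FTL may also:

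- copy a valid page to any clean page, which invalidates the original;
- erase any block that contains no valid page.

It performs finitely many operations in bounded time. It is *online*: it may use $p$, the requests so far and private randomness, but not future requests. It may keep any number of blocks partly filled. Compression, rewriting codes and TRIM are outside the model.

### 2.2 Metrics

Let $P(t)$ be the number of pages programmed by time $t$. The *write amplification* is $A=\limsup_{t\to\infty}\mathbb E P(t)/t$. If only fully programmed blocks are erased, this corresponds to a cleaning cost of $k(1-1/A)$.

Let $e_b(t)$ be the number of erasures of block $b$ by time $t$. The *wear-leveling index* is
$$
\mathcal W(t)=\frac{\left(\sum_b e_b(t)\right)^2}{N\sum_b e_b(t)^2}\le1 .
$$
This is the quantity measured in the trace-driven evaluation of [7]. The model in [7] applies the same formula to the probabilities of a single victim selection.

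If each block endures $H$ erasures, the *lifetime* is the first time at which the FTL needs to erase some block for the $(H+1)$-st time. Its mean is the mean number of host writes up to that time.

### 2.3 The Cost of Space

For $0\le m\le k-1$, define
$$
h_m=\sum_{i=m+1}^k\frac1i,\qquad a_m=\frac{k}{k-m},\qquad s_m=a_mh_m .
$$
To interpret these numbers, fill a block with pages of temperature $r$ and clean it when $m$ valid pages remain. We call $m$ the *threshold*. The block lasts for an expected time $h_m/r$. It costs $a_m$ programs per host write and uses $s_m$ physical pages per valid page on average.

We have $1=s_{k-1}<\dots<s_0$. Let $a(x)$, for $x\ge1$, interpolate the points $(s_m,a_m)$ linearly, with $a(x)=1$ for $x\ge s_0$. This is the large-system formula of Bux and Iliadis [2] for greedy GC under uniform writes.

**Lemma 1.** *The function $a$ is convex and nonincreasing. For $x\ge1$ and $0<\theta\le1$,*
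$$
\frac1{2(x-1)+1/k}\le a(x)\le1+\frac1{2(x-1)},\qquad
a\bigl(1+\theta(x-1)\bigr)\le\frac{a(x)}\theta .
$$

The proof is in Appendix A. Our candidate for the optimum gives each logical page its own share $x_j$ of the drive:
$$
A^*=\min\Bigl\{\sum_{j=1}^U p_j\,a(x_j):\ x_j\ge1,\ \sum_{j=1}^U x_j\le Nk\Bigr\}.\tag{1}
$$
Note that $A^*\ge1$.

## 3. Design Space of GC Algorithms

### 3.1 Main Results

**Theorem 1.** *For all $k,N,U,p$ as in §2.1, every online FTL, every initial state and every $t\ge0$,*
$$
\mathbb E P(t)\ge A^*t-U .
$$
*In particular, $A\ge A^*$. If each block endures $H$ erasures, the expected lifetime is at most $Nk(H+2)/A^*$.*

**Theorem 2.** *For each $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $0<\varepsilon<1/2$, $k\ge2$ and $N\ge C\varepsilon^{-6}\ln k$, and let $p$ be arbitrary. Given $p$, and choosing the initial layout of a new drive, SGA uses at most $C\varepsilon^{-1}\ln(1/\varepsilon)$ write frontiers and satisfies:*

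*(a) $A\le(1+\varepsilon)A^*$;*

*(b) $\liminf_{t\to\infty}\mathcal W(t)\ge1-\varepsilon$ almost surely;*

*(c) if $H\ge C\varepsilon^{-4}\ln N$, its expected lifetime is at least $(1-\varepsilon)NkH/A^*$.*

A write frontier is a partly programmed block that is still accepting writes. We prove Theorem 1 in this section and Theorem 2 in §4.

### 3.2 Pricing the Pages

By the convexity of $a$, (1) is a linear program in which page $j$ chooses a probability distribution over thresholds. Threshold $m$ costs $p_ja_m$ and uses space $s_m$. Linear programming duality gives
$$
A^*=\sup_{\nu>0}g(\nu),\qquad
g(\nu)=\sum_j\min_m\,(p_ja_m+\nu s_m)-\nu Nk .\tag{2}
$$

For $u\ge1/k$ and $0\le m\le k$, let
$$
\varphi_m(u)=\sum_{i=1}^m\Bigl(u-\frac1i\Bigr)_+,\qquad \varphi=\varphi_k .
$$
Then $\varphi(u)=\max_{0\le m<k}\{(k-m)u-h_m\}$, and $\varphi$ is an increasing bijection from $[1/k,\infty)$ to $[0,\infty)$.

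Fix $\nu>0$, and define the *price* $u_j$ of page $j$ by $\varphi(u_j)=p_j/\nu$. Equivalently, $u_j=\min_m(p_j/\nu+h_m)/(k-m)$. Substituting this into (2) yields
$$
g(\nu)=k\nu\Bigl(\sum_ju_j-N\Bigr).\tag{3}
$$

Think of a block as paying rent at rate one and earning $u_j$ per unit time while it holds page $j$. We will show that, in suitable time units, no block can expect a profit of more than $1/k$ per programmed page.

### 3.3 The Separation Inequality

Let $I$ be a multiset of at most $k$ prices, each at least $1/k$. Give its member $j$ an independent exponential lifetime $T_j$ of rate $r_j=\varphi(u_j)$, with $T_j=\infty$ if $r_j=0$. Define
$$
F(I)=\mathbb E\int_0^\infty\Bigl(\sum_{j\in I}u_j\mathbf 1_{\{T_j>t\}}-1\Bigr)_+dt .
$$
Earnings only decrease over time, so $F(I)$ is the expected profit of a block that is cleaned at the best possible moment. Write $u(I)=\sum_{j\in I}u_j$. Conditioning on the first death gives
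$$
\sum_{j\in I}r_j\bigl(F(I)-F(I-j)\bigr)=(u(I)-1)_+ .\tag{4}
$$
If all rates vanish, both sides are zero. Zero-rate members have total price at most one, so $F$ is always finite.

**Lemma 2 (separation inequality).** *For every such multiset, $F(I)\le|I|/k$.*

**Proof.** First assume that all rates are positive. Put $q_m=\varphi_m/\varphi$ on $(1/k,\infty)$.

We claim that $q_m$ is nondecreasing. For $u<v$ and $i\le m<l$,
$$
(u-\tfrac1i)_+(v-\tfrac1l)_+\le(v-\tfrac1i)_+(u-\tfrac1l)_+ .
$$
Indeed, either the left side is zero or the difference of the two sides is $(v-u)(1/i-1/l)$. Summing over $i\le m<l$ and adding $\varphi_m(u)\varphi_m(v)$ gives $\varphi_m(u)\varphi(v)\le\varphi_m(v)\varphi(u)$, as claimed. Since $q_m(u)\to m/k$ as $u\to\infty$, it follows that $q_m\le m/k$.

Let $m=|I|\ge1$ and $R=\sum_{j\in I}r_j$. We prove by induction on $m$ that
$$
F(I)\le\frac1R\sum_{j\in I}\varphi_m(u_j).\tag{5}
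$$
The right side is a weighted average of values of $q_m$, so (5) implies the lemma. For $m=1$, (5) holds with equality.

For $m\ge2$, set
$$
y_j=q_{m-1}(u_j),\qquad \bar y=\frac1R\sum_jr_jy_j,\qquad w_j=\frac{r_j}{R-r_j}.
$$
The induction hypothesis gives
$$
F(I-j)\le\frac{R\bar y-r_jy_j}{R-r_j}=\bar y-w_j(y_j-\bar y).
$$
The numbers $y_j$ and $w_j$ are both ordered like the prices $u_j$. Hence
$$
\sum_jr_jw_j(y_j-\bar y)=\frac1{2R}\sum_{i,j}r_ir_j(w_i-w_j)(y_i-y_j)\ge0 ,
$$
and therefore $\sum_jr_jF(I-j)\le R\bar y=\sum_j\varphi_{m-1}(u_j)$. Also, $(u(I)-1)_+\le\sum_j(u_j-1/m)_+$. Adding these two bounds and using (4) gives $RF(I)\le\sum_j\varphi_m(u_j)$, which is (5).

If some rates vanish, increase the corresponding prices by $\eta>0$, let $\eta\downarrow0$, and apply Fatou's lemma. ∎

For $k$ equal prices above $1/k$, every step of the induction is an equality and $F(I)=1$. So full blocks of a single temperature attain the bound, and no mixture exceeds it.

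### 3.4 Proof of the Lower Bound

Lemma 2 concerns a block that is filled all at once. An FTL may instead leave pages clean and decide later what to put in them. We handle this with the inequality
$$
F(I+J)-F(I-j+J)\ \ge\ F(I)-F(I-j)\ \ge\ 0 ,\tag{6}
$$
valid for $j\in I$ and $|I|+|J|\le k$. It holds for each outcome of the lifetimes, because $z\mapsto(z-1)_+$ is convex and nondecreasing.

**Proof of Theorem 1.** Fix $\nu>0$. Describe a block by the multiset $I$ of prices of its valid pages and its number $f$ of clean pages. Give it the potential
$$
V(I,f)=\max_{|J|\le f}\Bigl\{F(I+J)-\frac{|J|}k\Bigr\},
$$
where $J$ ranges over multisets with entries in $\{u_1,\dots,u_U\}$. Taking $J=\emptyset$ and using Lemma 2, we get $0\le V(I,f)\le|I|/k$. Let $\Phi$ be the sum of the block potentials. Then $0\le\Phi\le U/k$ initially, and $\Phi\ge0$ always.

We check the effect of each operation.

*Programming* raises $\Phi$ by at most $1/k$, since the definition gives $V(I+j,f-1)\le V(I,f)+1/k$.

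*Erasing* leaves $\Phi$ unchanged, since $V(\emptyset,f)=0$ for every $f$.

*Invalidating* page $j$ lowers $\Phi$ by at least $F(I)-F(I-j)\ge0$. To see this, let $J$ attain the maximum in $V(I-j,f)$. The same $J$ is admissible for $V(I,f)$, so (6) applies.

Host writes invalidate page $j$ at rate $p_j=\nu r_j$. By (4) and (3), in every state they lower $\Phi$ at an expected rate of at least
$$
\nu\sum_{b=1}^N(u(I_b)-1)_+\ \ge\ \nu\Bigl(\sum_ju_j-N\Bigr)=\frac{g(\nu)}k ,\tag{7}
$$
where $I_b$ is the multiset of block $b$.

Let $\tau$ be a bounded stopping time, and let $\Delta$ be the total decrease of $\Phi$ caused by host invalidations up to $\tau$. Then (7) gives $\mathbb E\Delta\ge g(\nu)\mathbb E\tau/k$. On every path, $0\le U/k+P(\tau)/k-\Delta$. Taking expectations and then the supremum over $\nu$, we obtain
$$
\mathbb EP(\tau)\ge A^*\,\mathbb E\tau-U .
$$
The choice $\tau=t$ proves the first claim.

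For the second, halt the FTL just before the first forbidden erasure, and let $\tau$ be the minimum of $t$ and the lifetime. Then $P(\tau)\le Nk(H+1)$. Use $U\le Nk$ and let $t\to\infty$. ∎

The same proof covers a controller with a nonvolatile buffer for $B$ logical pages. The pages in flash then have total price at least that of the $U-B$ coldest pages. So the bound holds with the $B$ hottest pages deleted from (1), without renormalizing $p$.

### 3.5 Structure of the Optimum

**Theorem 3.** *For all $k,N,U,p$ as in §2.1:*

*(a) If $A^*>1$, there is a $\nu>0$ such that an optimal solution assigns page $j$ only thresholds $m$ with*
$$
\varphi\bigl(\tfrac1{m+1}\bigr)\le p_j/\nu\le\varphi\bigl(\tfrac1m\bigr),
$$
*where the right side is $\infty$ for $m=0$.*

*(b) $A^*$ is a symmetric concave function of $p$. Its maximum is $a(1/\alpha)$, attained by the uniform workload.*

*(c) With $Z=\bigl(\sum_j\sqrt{p_j}\bigr)^2$,*
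$$
\frac{Z}{2S+U/k}\le A^*\le1+\frac Z{2S}.
$$

**Proof.** (a) Since $g(0)=1$, the dual optimum is attained at some $\nu>0$. Threshold $m$ attains the minimum for page $j$ in (2) exactly when $1/(m+1)\le u_j\le1/m$. Now apply complementary slackness.

(b) Program (1) is a minimum of linear functions of $p$ over a symmetric set. For uniform $p$, the convexity of $a$ shows that $x_j=1/\alpha$ is optimal.

(c) The numbers $2(x_j-1)+1/k$ sum to at most $2S+U/k$, so Lemma 1 and Cauchy–Schwarz give the lower bound. For the upper bound, take $x_j=1+S\sqrt{p_j/Z}$ and apply Lemma 1 to the pages with $p_j>0$. ∎

Thus $Z$ acts as an effective number of logical pages. It equals $U$ for uniform writes and decreases with skew.

## 4. Separated Greedy Algorithm

### 4.1 Algorithm Details

A *pool* consists of a fixed set of logical pages, $n$ active blocks and one empty reserve block. Its writes fill the clean pages of the active blocks, one block at a time. If a write, after invalidating its old copy, finds no clean active page, the pool performs a *greedy GC*. It copies the active block with the fewest valid pages into the reserve, erases that block, and exchanges the roles of the two.

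SGA has a parameter $0<\delta\le(1-\alpha)/18$. It takes estimates $\hat p_j$ satisfying
$$
p_j\le\hat p_j\le(1+\delta)p_j+\delta^2/U ,\tag{8}
$$
for example $\hat p=p$. Put $M_0=2k\delta^{-2}\ln(k/\delta)$ and $K=\lceil1/\delta\rceil$.

**Algorithm 1 (SGA).**

1. *Classify.* Round each $\hat p_j$ up to the grid $\{\delta^2(1+\delta)^l/U:\ l=0,1,\dots\}$, and call the result $\rho_j$. Pages with equal $\rho_j$ form a class. Class $c$ has $M_c$ pages and rounded temperature $\rho_c$. It is *regular* if $M_c\ge M_0$ and $\rho_c\le1/(\delta^2U)$.
2. *Allocate.* For the regular classes, choose $x_c\in[1,s_0]$ to minimize $\sum_c\rho_cM_c\,a(x_c)$ subject to $\sum_cM_cx_c\le(1-8\delta)Nk$. Give class $c$ a pool with $n_c=\lceil(1+2\delta)M_cx_c/k\rceil$ active blocks. Put all other pages in one pool with $n_0=\lceil4\delta U/k\rceil$ active blocks.
3. *Clean.* Run greedy GC separately in each pool.
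4. *Remap.* Treat the blocks of Steps 2 and 3 as virtual, and divide the run into epochs of $KN$ GCs.
   - At the start of an epoch, draw a fresh uniform shift $\xi\in\{0,\dots,N-1\}$. Identify *slot* $i$ with physical block $i+\xi\bmod N$, and move the $i$-th virtual block to slot $i$. The remaining slots are spare.
   - When a slot is erased for the $K^2$-th time in the epoch, set it aside until the epoch ends. Its virtual block, which is empty at that moment, takes over an unused spare slot.

Moving a virtual block preserves its pattern of valid, invalid and clean pages. Step 4 therefore has no influence on Step 3.

### 4.2 Performance Analysis of SGA

The main step is a finite-size bound for greedy GC. It allows unequal temperatures within the pool and needs no mean-field assumption.

**Lemma 3.** *Let $0<\delta\le1/2$ and $1\le x\le s_0$. Suppose a pool has $M\ge M_0$ logical pages, each of temperature at most $r$, and $n=\lceil(1+2\delta)Mx/k\rceil$ active blocks. From any state, its expected number of GCs in time $t$ is at most*
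$$
n+(1+4\delta)\,rM\,a(x)\,t/k .
$$

The proof, in Appendix B, couples the pool with $n$ independent blocks that use fixed thresholds.

Let $L=O(\delta^{-1}\ln(1/\delta))$ be the number of grid values not exceeding $1/(\delta^2U)$. From here on, implicit constants depend only on $\alpha$.

**Lemma 4.** *Assume (8) and $LM_0\le\delta^2U$. Then Step 2 creates at most $L+1$ pools, which use at most $(1-\delta)N$ blocks. From any state of the pools, the number $G(t)$ of GCs in time $t$ satisfies*
$$
\mathbb EG(t)\le N+(1+O(\delta))A^*t/k .\tag{9}
$$

**Proof.** By (8),
$$
p_j\le\rho_j\le(1+\delta)^2p_j+2\delta^2/U ,
$$
so $\sum_j\rho_j\le3$. At most $3\delta^2U$ pages therefore have $\rho_j>1/(\delta^2U)$. Classes that are irregular only because of their size contain at most $LM_0$ pages in total. Hence the extra pool holds at most $4\delta^2U$ pages.

The hypothesis gives $2(L+1)\le4L\le2\delta^4N\le\delta N$. Including reserves and rounding, the number of blocks used is at most
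$$
(1+2\delta)(1-8\delta)N+4\delta N+2(L+1)\le(1-\delta)N .
$$

Let $x^*$ solve (1). Put $\theta=1-9\delta/(1-\alpha)\ge1/2$ and
$$
x'_j=1+\theta(x^*_j-1)+\delta .
$$
Then $\sum_jx'_j\le U+\theta S+\delta U\le(1-8\delta)Nk$. Lemma 1 gives both $a(x'_j)\le a(x^*_j)/\theta$ and $a(x'_j)\le1/\delta$.

Averaging $x'_j$ over each regular class and capping the result at $s_0$ gives a feasible choice in Step 2. By convexity, the optimal choice satisfies
$$
\sum_c\rho_cM_c\,a(x_c)\le\sum_{j\text{ regular}}\rho_j\,a(x'_j)
\le\frac{(1+\delta)^2}\theta\sum_{j\text{ regular}}p_j\,a(x^*_j)+2\delta .\tag{10}
$$

In the extra pool, a victim has at most $\delta k$ valid pages. Consecutive GCs are thus separated by at least $(1-\delta)k$ writes to that pool. Its expected number of GCs is at most
$$
1+\frac{t}{(1-\delta)k}\sum_{j\text{ irregular}}p_j .
$$
Add this to the bounds of Lemma 3 for the regular classes. Then (9) follows from (10), $a\ge1$ and $A^*\ge1$. ∎

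Appendix C analyzes Step 4 and completes the proof of Theorem 2.

### 4.3 Deployment of SGA

The estimates can be obtained by counting. If $f_j$ is the empirical frequency of page $j$, take
$$
\hat p_j=(1+\delta/3)f_j+\delta^2/(2U).
$$
By Bernstein's inequality and a union bound, (8) holds with probability at least $1-\beta$ after $O(\delta^{-3}U\ln(U/\beta))$ requests.

We have not optimized the constants in Theorem 2. Its size condition is a sufficient condition for the proof, and we make no claim about SGA on small drives. Theorem 1 has no such restriction.

## 5. Numerical Example

Consider the workload simulated by Zhao et al. [17], with $k=32$, $\alpha=0.9$, and 90% of the writes going to 5% of the pages. The two temperatures have ratio 171.

Choose $\nu$ so that $p_{\rm hot}/\nu=\varphi(1/7)\approx2.106$. Then $p_{\rm cold}/\nu\approx0.0123$, which lies between $\varphi(1/28)\approx0.0115$ and $\varphi(1/27)\approx0.0181$. Cold pages thus use threshold 27, with $x\approx1.069$ and $a=6.4$. The remaining space gives the hot pages $x\approx1.910$, a mixture of thresholds 6 and 7 with $a\approx1.264$. This solution meets the optimality conditions of (2), and $A^*\approx1.777$.

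The table compares this value with the best results over victim-selection rules reported in [17] for $N=600$.

| Policy | Write amplification |
|---|---|
| One frontier | 5.79 |
| Separate frontiers for host and GC writes | 3.00 |
| Hot and cold frontiers, RGA with the best $d$ | 2.09 |
| Lower bound for every online FTL (Theorem 1) | 1.777 |

No online policy can improve the best reported figure by more than about 15%. By Theorem 2, the lower bound is approached as $N\to\infty$.

## 6. Related Work

For uniform writes, Bux and Iliadis [2] derive the large-system cost of greedy GC, and Van Houdt [12] analyzes a family of policies that includes RGA. The closest optimality result is by Yang, Misra and Rubenstein [16]. They prove that greedy victim selection is optimal for memoryless workloads, in which all valid pages are equally likely to be invalidated next. With unequal temperatures, placement becomes part of the problem, and Theorem 1 covers both decisions.

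Separation by temperature goes back at least to Rosenblum and Ousterhout [10]. Desnoyers [4], Stoica and Ailamaki [11], Dayan et al. [3], and Lomet and Luo [9] optimize the space given to separated groups. Van Houdt [13] and Li et al. [8] evaluate particular placement schemes.

Programs of the form (1), and the architecture of Steps 1–3, come from this line of work. Square-root allocations appear in [9], and Zhao et al. [17] report a companion analysis that expresses the gain from separating classes through a Bhattacharyya coefficient. What is new here is the proof that (1) bounds every online FTL, together with a matching guarantee that is uniform over $p$. Pricing a shared constraint is a standard technique [15]. The work lies in Lemma 2 and in handling partly filled blocks.

Lange, Naor and Yadgar [5] study worst-case, offline and prediction-based SSD management. Ben-Aroya and Toledo [1], and later Lange et al. [6], show that randomization can level wear at asymptotically negligible cost. Van Houdt [14] studies near-perfect wear-leveling through a mean-field model. Step 4 is a simple variant of the randomization idea in [1, 6], included to keep the lifetime guarantee self-contained.

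## 7. Conclusions

For independent writes from an arbitrary distribution, program (1) is a lower bound on the write amplification of every online FTL. At fixed utilization and with the distribution known, separation by temperature with greedy GC attains the bound as the drive grows. Wear can be leveled at the same time, so the optimal lifetime is asymptotically $NkH/A^*$ when $H/\ln N$ also grows. The proofs rely on page lifetimes being exponential. Finding the exact optimum at finite block size for age-dependent or correlated writes remains open.

## References

[1] A. Ben-Aroya and S. Toledo. Competitive analysis of flash memory algorithms. *ACM Trans. Algorithms*, 2011.

[2] W. Bux and I. Iliadis. Performance of greedy garbage collection in flash-based solid-state drives. *Performance Evaluation*, 2010.

[3] N. Dayan, L. Bouganim, and P. Bonnet. Modelling and managing SSD write-amplification. arXiv:1504.00229, 2015.

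[4] P. Desnoyers. Analytic models of SSD write performance. *ACM Trans. Storage*, 2014.

[5] T. Lange, J. Naor, and G. Yadgar. Offline and online algorithms for SSD management. In *Proc. ACM SIGMETRICS*, 2022.

[6] T. Lange, J. Naor, and G. Yadgar. SSD wear leveling with optimal guarantees. In *Proc. SIAM SOSA*, 2024.

[7] Y. Li, P. P. C. Lee, and J. C. S. Lui. Stochastic modeling of large-scale solid-state storage systems: Analysis, design tradeoffs and optimization. In *Proc. ACM SIGMETRICS*, 2013. arXiv:1303.4816.

[8] Y. Li, P. P. C. Lee, J. C. S. Lui, and Y. Xu. Impact of data locality on garbage collection in SSDs: A general analytical study. In *Proc. ICPE*, 2015.

[9] D. Lomet and C. Luo. Efficiently reclaiming space in a log structured store. arXiv:2005.00044, 2020.

[10] M. Rosenblum and J. K. Ousterhout. The design and implementation of a log-structured file system. *ACM Trans. Computer Systems*, 1992.

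[11] R. Stoica and A. Ailamaki. Improving flash write performance by using update frequency. *Proc. VLDB Endowment*, 2013.

[12] B. Van Houdt. A mean field model for a class of garbage collection algorithms in flash-based solid state drives. In *Proc. ACM SIGMETRICS*, 2013.

[13] B. Van Houdt. On the necessity of hot and cold data identification to reduce the write amplification in flash-based SSDs. *Performance Evaluation*, 2014.

[14] B. Van Houdt. On the cost of near-perfect wear leveling in flash-based SSDs. *ACM Trans. Modeling and Performance Evaluation of Computing Systems*, 2023.

[15] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Applied Probability*, 1988.

[16] Y. Yang, V. Misra, and D. Rubenstein. On the optimality of greedy garbage collection for SSDs. *ACM SIGMETRICS Performance Evaluation Review*, 2015.

[17] N. Zhao et al. The unreported variable: Collector selectivity in data placement evaluation. arXiv:2611.04234, 2026.

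## Appendix A. Proof of the Properties of the Cost Curve

We prove Lemma 1. The number $s_m$ is the average of $k/i$ over $i=m+1,\dots,k$. By the convexity of $k/i$,
$$
s_m\le\tfrac12\Bigl(1+\frac k{m+1}\Bigr).\tag{11}
$$
For $m\le k-2$, direct calculation gives
$$
(k-m-1)(a_{m+1}-a_m)=a_m,\qquad (k-m-1)(s_m-s_{m+1})=\frac k{m+1}-s_m .
$$
The slope of $a$ on $[s_{m+1},s_m]$ is therefore $-c_m$, where
$$
c_m=\frac{a_m}{k/(m+1)-s_m}=\frac1{\varphi(1/(m+1))}.
$$
This is positive and increasing in $m$, so $a$ is convex and nonincreasing.

*Lower bound.* With $l=k-m$,
$$
s_m-1=\frac1l\sum_{i=0}^{l-1}\frac i{k-i}\ge\frac{l-1}{2k}.
$$
So the bound holds at every $x=s_m$. The bounding function is convex and decreasing, so it holds for all $x\ge1$.

*Upper bound.* For $x\in[s_{m+1},s_m]$, (11) gives $2(x-1)\le1/(a_{m+1}-1)$, and $a(x)\le a_{m+1}$. For $x\ge s_0$ the bound is immediate.

*Scaling.* On $[s_{m+1},s_m]$, the derivative of $(x-1)a(x)$ is at least $a_m-c_m(s_m-1)$, which is nonnegative by (11). The function is also increasing beyond $s_0$. Comparing its values at $1+\theta(x-1)$ and $x$ proves the last inequality for $x>1$. The case $x=1$ is trivial. ∎

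## Appendix B. Proof of the Bound for Greedy GC

We prove Lemma 3. The *level* $X_b$ of an active block is its number of valid or clean pages. Programming does not change a level. Invalidations lower $X_b$ at rate at most $rX_b$. A GC raises a smallest level to $k$, and just before it the levels sum to $M-1$.

**The comparison system.** Consider a chain on $\{m+1,\dots,k\}$ that drops from level $i$ at rate $ri$ and is *reset* to $k$ on reaching $m$. Its stationary probability at $i$ is $1/(ih_m)$. Its mean level is thus $k/s_m$, and its reset rate is $ra_m/s_m$.

Write $(x,a(x))=\lambda(s_m,a_m)+(1-\lambda)(s_{m'},a_{m'})$ for adjacent thresholds $m,m'$ and some $\lambda\in[0,1]$. Take $n$ independent stationary chains $Y_1,\dots,Y_n$. Each independently uses threshold $m$ with probability $\lambda s_m/x$, and threshold $m'$ otherwise. Each then has mean level $k/x$ and expected reset rate $ra(x)/x$.

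The variables $Y_i/k$ lie in $[0,1]$ and have total mean $n/x$. Also, $M/k\le(1-\delta)n/x$. The Chernoff bound gives, at every time,
$$
\Pr\Bigl[\sum_iY_i\le M\Bigr]\le e^{-\delta^2n/(2x)}\le e^{-\delta^2M/(2k)}\le\delta/k .\tag{12}
$$

**The coupling.** We maintain a partial matching between active blocks and chains such that $X_b\ge Y_i$ for each matched pair. Let $\ell$ be the number of unmatched blocks. Initially the matching is empty and $\ell=n$.

If a matched pair has equal levels, let the chain drop whenever the block does. Add independent drops to bring the chain's total rate to $rY_i$. All other chains drop using independent clocks. This gives $Y$ its prescribed law, and drops preserve the inequalities.

After a drop, process any reset first and any GC second.

- When a matched chain is reset, unmatch it. This raises $\ell$ by one.
- When a GC occurs with $\ell>0$, we can lower $\ell$ by one. If the victim is matched, first give its partner to any unmatched block. This is valid because the victim has the smallest level. The victim, now unmatched and raised to level $k$, can be matched to any unmatched chain.
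- When a GC occurs with $\ell=0$, keep the matching and call the GC *exceptional*.

Since $\ell\ge0$, the number of GCs is at most $n$, plus the number of resets, plus the number of exceptional GCs.

At an exceptional GC, $\sum_iY_i\le\sum_bX_b=M-1$. Just before the write that triggered it, we therefore had $\sum_iY_i\le M$. Writes to the pool arrive at rate at most $rM$. By (12), the expected number of exceptional GCs in time $t$ is at most $rMt\delta/k$.

The expected number of GCs is thus at most
$$
n+\frac{nr\,a(x)}x\,t+\frac{rM\delta}k\,t .
$$
Finally, $nk/x\le(1+2\delta)M+k\le(1+3\delta)M$ and $a(x)\ge1$. ∎

## Appendix C. Proof of the Guarantees for SGA

We prove Theorem 2. Take $\delta=\varepsilon/C_1$ for a sufficiently large $C_1=C_1(\alpha)$. For large enough $C$, the condition $N\ge C\varepsilon^{-6}\ln k$ implies $LM_0\le\delta^2U$ and $N\ge1/\delta$. So Lemma 4 applies. There is one frontier per pool, and at most one more while a block is being moved.

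**Feasibility of Step 4.** An epoch sets aside at most $KN/K^2\le\delta N$ slots, and Lemma 4 leaves at least $\delta N$ spare ones.

The moves between two epochs can be made with at most two erasures per physical block. They form disjoint paths and cycles. Each path ends in an empty block and is executed from that end.

For the cycles, choose one virtual block $v_i$ from the $i$-th cycle. Park $v_1$ in an empty block and move the rest of its cycle, which vacates the destination of $v_1$. Park $v_2$ there and move the rest of the second cycle, and continue in this way. Finally, deliver the parked blocks in reverse order. Each physical block is vacated at most twice.

**Part (a).** Each completed epoch adds at most $2N$ erasures to its $KN$ GCs. Hence
$$
P(t)\le k\bigl(N+(1+2/K)G(t)\bigr),
$$
and (9) gives $A\le(1+O(\delta))A^*$.

**Part (b).** Condition on the requests and on the choices of Step 3, which are independent of the shifts. The GC erasures of every slot in every epoch are now fixed. In one epoch they are at most $K^2$ per slot and sum to $KN$.

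Let $Q_b(D)$ be the number of GC erasures of physical block $b$ in the first $D$ epochs. Because the shifts are uniform and independent, $Q_b(D)$ is a sum of $D$ independent variables in $[0,K^2]$, each of mean $K$. So $Q_b(D)/D\to K$ almost surely.

During epoch $D+1$,
$$
Q_b(D)\le e_b\le Q_b(D)+2D+K^2+2 .
$$
The index $\mathcal W$ is at least the mean erase count divided by the maximum. Therefore $\liminf\mathcal W\ge K/(K+2)\ge1-2\delta$.

**Part (c).** Let $D=\lfloor H/((1+\delta)K+2)\rfloor$. For large enough $C$, the assumption on $H$ gives $DK\ge(1-4\delta)H$. Under the same conditioning, the Chernoff bound gives
$$
\Pr\bigl[\max_bQ_b(D)>(1+\delta)DK\bigr]\le Ne^{-\delta^2D/(3K)}\le\delta .
$$
Outside this event, no block exceeds $H$ erasures during the first $D$ epochs. Let $\tau$ be the time of the $DKN$-th GC when endurance is ignored. It is fixed by the conditioning, so the expected lifetime is at least $(1-\delta)\mathbb E\tau$.

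To bound $\mathbb E\tau$, divide time into periods of length $t_0=Nk/(\delta A^*)$. By (9), the expected number of GCs in a period, given the past, is at most $(1+O(\delta))A^*t_0/k$. Whether a period starts before $\tau$ is known at its start. Summing over these periods gives
$$
DKN\le(\mathbb E\tau/t_0+1)\,(1+O(\delta))A^*t_0/k .
$$
Since $H\ge\delta^{-2}$, we have $t_0\le\delta NkH/A^*$. It follows that
$$
\mathbb E\tau\ge(1-O(\delta))\,NkH/A^* .
$$
Choosing $C_1$ large enough makes every error term at most $\varepsilon$. ∎
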